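\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Sequential Learning Procedure with Guaranteed Risk and Minimax Oversampling in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to estimate the $p$ coefficients of a normal linear model with risk at most $b$ when the error variance is unknown. For fixed $p$, Hu, Zhuang and Zhao (2023) attain the risk $b+o(b)$ with bounded oversampling. We give a procedure whose risk never exceeds $b$. For fixed $p$, it oversamples by $2+o(1)$ observations on average as $b\to0$. As $p\to\infty$, its worst-case oversampling over all variances is $(1+o(1))(2\pi e)^{-1/4}\sqrt{p\log p}$. Both constants are shown to be optimal among all stopping rules and estimators that meet the risk bound.
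\end{abstract}

\section{Introduction}\label{S1}

Anyone who collects data for a regression analysis has to decide when to stop. If the coefficients must be estimated to a given accuracy, the necessary sample size is proportional to the error variance, which is seldom known in advance. The sample size must then be learned from the data. It is natural to ask whether the accuracy can still be guaranteed, and how many extra observations the guarantee costs.

Stein (1945) showed that two stages of sampling yield an exact guarantee for a normal mean. Birnbaum and Healy (1960) developed two-stage point estimators with prescribed variance. Purely sequential rules were studied by Robbins (1959) and Chow and Robbins (1965), and Mukhopadhyay (1974) applied them to regression parameters. For fixed-width intervals, Simons (1968) obtained guaranteed coverage at a bounded extra cost, and Woodroofe (1977, 1986) established second-order expansions and second-order optimality results.

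Later work reduced the number of sampling operations. Hall (1981, 1983) introduced three-stage and accelerated rules. Mukhopadhyay and Duggan (1997) and Aoshima and Yata (2010) derived second-order properties of two-stage rules when a positive lower bound for the variance is available. Hu and Zhuang (2022) combined acceleration with sampling in groups. The work closest to ours is Hu, Zhuang and Zhao (2023), who applied that scheme to bounded-risk estimation in a linear model. Their main theorem, recalled in \eqref{old}, meets the risk bound asymptotically and keeps the number $p$ of coefficients fixed.

In this paper, we strengthen that theorem in three ways. The risk bound holds exactly, the oversampling is controlled uniformly in the variance and the dimension, and matching lower bounds are proved. The fixed-$p$ part uses classical tools. The main contribution concerns the dimension: the minimax cost of not knowing the variance is not bounded in $p$, and it is asymptotic to
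\[
(2\pi e)^{-1/4}\sqrt{p\log p}\approx0.492\sqrt{p\log p}.
\]
To our knowledge, neither this order nor the constant has been found before.

Section \ref{S2} describes the procedure and states the results. Section \ref{S3} compares them with the earlier theorem and explains the rate. The proofs are in Section \ref{S4}, and Section \ref{S5} closes with some remarks.

\section{Bounded-Risk Estimation in a Linear Model}\label{S2}

Suppose that the first $n$ observations follow the model
\[
\bm{Y}_n=\X_n\bb+\bm{\varepsilon}_n,\qquad \bm{\varepsilon}_n\sim N_n(\bm{0},\sigma^2\mathbb{I}_n),
\]
where $\bb\in\mathbb{R}^p$ and $\sigma>0$ are unknown. The matrix $\X_n$ consists of the first $n$ rows of a fixed design, about which we assume only that $\X_{p+1}$ has rank $p$. Let $\hat{\bb}_n$ be the least squares estimator.

The orthogonal complements of the column spaces of the $\X_n$, padded with zeros, are nested. Choosing orthonormal bases for them successively gives the recursive residuals $e_1,e_2,\ldots$ of Brown, Durbin and Evans (1975). For $n\ge p+1$, they have the following standard properties.
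\begin{enumerate}
\item The $e_i$ are functions of the errors alone and are i.i.d. $N(0,\sigma^2)$. The residual sum of squares after $n$ observations is $e_1^2+\cdots+e_{n-p}^2$.
\item $\hat{\bb}_n$ is independent of $(e_1,\ldots,e_{n-p})$.
\item $(\hat{\bb}_{p+1},e_1,\ldots,e_{n-p})$ is a one-to-one linear function of $\bm{Y}_n$.
\end{enumerate}

The loss of an estimator $\tilde{\bb}$ based on $n$ observations is\footnote{Hu, Zhuang and Zhao (2023) print $(\X_n'\X_n)^{-1}$ in the loss. The risk $p\sigma^2/n$ that they use throughout corresponds to $\X_n'\X_n$.}
\[
L_n(\bb,\tilde{\bb})=n^{-1}(\tilde{\bb}-\bb)'\X_n'\X_n(\tilde{\bb}-\bb).
\]
The risk of $\hat{\bb}_n$ is $p\sigma^2/n$. For a target risk $b>0$, put
\[
n^*=p\sigma^2/b,\qquad \lambda=p/n^*=b/\sigma^2,\qquad \delta=1-\lambda .
\]

A \emph{procedure} consists of a finite stopping time $N\ge p+1$ and an estimator $\tilde{\bb}$ based on the first $N$ observations. Both may be randomized. We call the procedure \emph{valid} if
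\[
\E L_N(\bb,\tilde{\bb})\le b\quad\text{for all }\bb\text{ and }\sigma .
\]
If $\sigma$ were known, $\max(\lceil n^*\rceil,p+1)$ observations would suffice. We therefore measure \emph{oversampling} by $\E N-\max(n^*,p)$. When $N$ depends only on the residuals and on independent randomization, Property 2 gives
\begin{equation}\label{risk}
\E L_N(\bb,\hat{\bb}_N)=\sigma^2\,\E[p/N].
\end{equation}
Validity then means that $\E[p/N]\le\lambda$ for all $\lambda>0$.

We now define the procedure $\mathcal{Q}$. Let $\phi$ be the standard normal density, so that $\phi(1)=(2\pi e)^{-1/2}$, and set
\begin{equation}\label{const}
\begin{gathered}
R=\sqrt{\phi(1)\,p\log(p+1)},\qquad c=p/R,\qquad B=\lceil\sqrt p\,\rceil+1,\\
r=2+\lfloor(\log p)^{1/10}\rfloor,\qquad k_0=rB .
\end{gathered}
\end{equation}
Here $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ are the usual floor and ceiling. Observations after the first $p$ are grouped in pairs. The $i$th pair has the \emph{value} $V_i=(e_{2i-1}^2+e_{2i}^2)/(2b)$, and the $V_i$ are i.i.d. exponential with rate $\lambda$.

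\medskip\noindent\textbf{Pilot stage.} Take $p+2t$ observations and compute $\tn$, where
\[
t=\inf\{k\ge2:\ p(V_1+\cdots+V_k)\le k^3\},\qquad \tn=p(V_1+\cdots+V_t)/t .
\]
If $\tn\ge p+p^{7/8}$, follow the regular branch. Otherwise follow the critical branch.

\medskip\noindent\textbf{Regular branch.} Let $h=1+\lfloor(\tn-p-\tn^{5/6})^+/2\rfloor$. Take $h+1$ new pairs in one batch, let $G$ be the sum of their values, and put
\[
x=\max\{pG/h,\ p+2(t+h+1)\}.
\]
Draw $N$ from $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ in such a way that $1/N$ has conditional mean $1/x$.

\medskip\noindent\textbf{Critical branch.} Label the new pairs periodically: $r$ \emph{main} pairs, one \emph{auxiliary} pair, $r$ main pairs, and so on. Let $G_k$ and $G_j'$ be the partial sums of the main and the auxiliary values. The auxiliary pairs determine the horizon
\[
h=rJ,\qquad J=\min\big\{B^2,\ \inf\{j\ge B:\ G_j'\ge j+B\}\big\}.
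\]
Write $(k)_r=k(k-1)\cdots(k-r+1)$ and
\[
M_k(s)=\frac{(s-k)^2-k}{s^2},\qquad F_k(s)=1-\frac{(k)_r}{s^r}.
\]
With an independent uniform variable $\xi$ on $(0,1)$, define
\begin{equation}\label{K}
\begin{split}
K_1&=\begin{cases}k_0,&\text{if }\xi>cM_{k_0-1}(G_{k_0}),\\
\inf\{k\ge k_0:\ G_k\le k+\sqrt k\},&\text{otherwise},\end{cases}\\
K_2&=\inf\{k\ge1:\ F_k(G_k)\le0\},\qquad K=\max(K_1,K_2).
\end{split}
\end{equation}
Observe $\kappa=\min(K,h+1)$ main pairs and $\lfloor\kappa/r\rfloor$ auxiliary pairs. The sample size is now $p+T$, where $T=2(t+\kappa+\lfloor\kappa/r\rfloor)$. If $K\le h$, stop with $N=p+T$.

To describe the remaining case, let $\cG$ be the $\sigma$-field generated by the pilot residuals, $h$ and $G_{h+1}$, and put
\[
\hl=h/G_{h+1},\qquad \hd=1-\hl,\qquad q=\Pb(K>h\mid\cG),\qquad w=\E\Big[\frac{T}{p+T}\,\Big|\,\cG\Big].
\]
Given $\cG$, the variables $G_1,\ldots,G_h$ are uniform order statistics on $(0,G_{h+1})$. Thus $q$ and $w$ are known functions of $(t,h,G_{h+1})$, free of $\bb$ and $\sigma$. In both cases the final sample size is
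\begin{equation}\label{U}
N=\Big\lceil\frac{p}{1-U}\Big\rceil,\qquad U=\frac{T}{p+T}+\I\{K>h,\ \hd>w\}\,\frac{\hd-w}{q},
\end{equation}
where $\I$ denotes an indicator. We prove below that $U<1$.

\medskip
In either branch, the observations still missing are taken in one batch, and $\bb$ is estimated by $\hat{\bb}_N$. The regular branch applies the two-stage idea of Stein (1945) and Birnbaum and Healy (1960) after an adaptive pilot stage. The division by $q$ in \eqref{U} is the weighting of Horvitz and Thompson (1952).

\begin{theorem}\label{T1}
The procedure $\mathcal{Q}$ has the following properties, uniformly over designs.
\begin{enumerate}
\item[(i)] For all $p$, $b$, $\bb$ and $\sigma$, we have $\E L_N(\bb,\hat{\bb}_N)\le b$.
\item[(ii)] If $n^*\to\infty$ and $n^*\ge p+2p^{7/8}$, with $p$ fixed or varying, then
\[
\E N-n^*=(2+o(1))\frac{n^*}{n^*-p},\qquad \E L_N(\bb,\hat{\bb}_N)=b\big\{1-O(n^{*-2})\big\}.
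\]
\item[(iii)] As $p\to\infty$, uniformly in $b$,
\[
\sup_{\bb,\sigma}\big\{\E N-\max(n^*,p)\big\}\le(1+o(1))(2\pi e)^{-1/4}\sqrt{p\log p}.
\]
\end{enumerate}
\end{theorem}

The next theorem shows that neither constant can be lowered. It allows biased estimators, as well as stopping rules that use the fitted coefficients.

\begin{theorem}\label{T2}
The following bounds hold uniformly over designs, $b>0$ and valid procedures.
\begin{enumerate}
\item[(i)] If $n_0\to\infty$ and $n_0\ge p+2p^{7/8}$, with $p$ fixed or varying, then
\[
\sup_{\bb,\sigma:\ n_0\le n^*\le n_0+\sqrt{n_0}}\big\{\E N-n^*\big\}\ge(2-o(1))\frac{n_0}{n_0-p}.
\]
\item[(ii)] As $p\to\infty$,
\[
\sup_{\bb,\sigma:\ p\le n^*\le2p}\big\{\E N-n^*\big\}\ge(1-o(1))(2\pi e)^{-1/4}\sqrt{p\log p}.
\]
\end{enumerate}
\end{theorem}

Together, the two theorems determine the minimax cost of an unknown variance:
\[
\inf_{\text{valid procedures}}\ \sup_{\bb,\sigma}\big\{\E N-\max(n^*,p)\big\}\sim(2\pi e)^{-1/4}\sqrt{p\log p},\qquad p\to\infty .
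\]

\section{Comparison and Interpretation}\label{S3}

The procedure $\mathcal{P}(\rho,k)$ of Hu, Zhuang and Zhao (2023) samples $k$ observations at a time until it reaches a fraction $\rho$ of the estimated sample size. It then divides the current size by $\rho$ to get $N^*$, and rounds up. For fixed $p$, with $b\to0$ and a suitably growing pilot sample, their Theorem 2.1 states that
\begin{equation}\label{old}
\E N^*-n^*=\rho^{-1}\eta(k)+o(1),\qquad \text{risk}=b+o(b).
\end{equation}
Their table gives $\eta(1)=-1.1826$, $\eta(10)=3.9047$ and $\eta(20)=8.9833$.

The $o(b)$ term can have the wrong sign. By \eqref{risk} and Jensen's inequality, the risk is at least $bn^*/\E N$. When $k=1$, \eqref{old} gives $\E N\le\E N^*+1<n^*$ eventually, so the risk exceeds $b$. For fixed $p$ and $\sigma$, the risk of $\mathcal{Q}$ lies between $b-O(b^3)$ and $b$, and its oversampling tends to $2$. With probability tending to one, it uses $O(\sqrt{n^*})$ sampling operations, compared with order $n^*$ for $\mathcal{P}(\rho,k)$ when the pilot sample is $o(n^*)$. For growing $p$ and fixed $\rho<1$, the worst-case oversampling of $\mathcal{P}(\rho,k)$ is at least linear in $p$, because it always takes more than $p/\rho$ observations.

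The following heuristic, which is not used in the proofs, explains the rate $\sqrt{p\log p}$. For small $\delta>0$, the risk bound calls for about $p\delta$ observations beyond the first $p$. Distinguishing $\delta$ from $0$ takes about $\delta^{-2}$ observations, which may be far more. A good rule therefore stops early most of the time, and compensates with a large sample on an event of small probability $q$. Since $1/n$ is convex, this wastes about $p\delta^2/q$ observations. To keep the waste below $\Delta$, one needs $q\ge p\delta^2/\Delta$ for every $\delta$ between $p^{-1/2}$ and $p^{-1/4}$. When the true value is $\delta=0$, each of these dyadic scales costs about $q\delta^{-2}\ge p/\Delta$ observations. There are order $\log p$ scales, so $\Delta^2$ must be at least of order $p\log p$.

\section{Proofs}\label{S4}

We write $\theta=n^*$, and $\E[Z;A]$ for $\E[Z\I_A]$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. Let $\Gamma_k$ be the $k$th partial sum of i.i.d. standard exponential variables. We use the Chernoff bound
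\begin{equation}\label{chern}
\Pb(|\Gamma_k/k-1|\ge y)\le2e^{-ky^2/4},\qquad 0\le y\le1 .
\end{equation}
Let $\cF$ be generated by the pilot residuals. Given $\cF$, the later pair values are again i.i.d. exponential. In the critical branch, $h$ is thus independent of the main values and of $\xi$.

\subsection{The pilot stage and two boundary identities}

\begin{lemma}\label{Lpilot}
We have $\sqrt{\tn}\le t\le2+3\sqrt{\tn}$ and $\E\tn^4\le C\theta^4$. The event $\cE=\{|\tn-\theta|\le\theta^{4/5}\}$ satisfies $\Pb(\cE^c)=O(\theta^{-2})$ as $\theta\to\infty$. If $\theta\le p+p^{7/8}/2$, the regular branch has probability $O(p^{-4})$.
\end{lemma}

\begin{proof}
Write $p(V_1+\cdots+V_k)=\theta\Gamma_k$. The definition of $t$ gives $\tn\le t^2$, and also $\tn>(t-1)^3/t\ge t^2/8$ if $t>2$. The moment bound follows from Doob's inequality for the reverse martingale $\Gamma_k/k$. Since $\Pb(\Gamma_k\le y)\le y^k/k!$,
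\[
\Pb(t\le\sqrt\theta/2)\le\sum_{2\le k\le\sqrt\theta/2}(ek^2/\theta)^k\le\frac{e^2}{\theta^2}\sum_{k\ge2}k^4(e/4)^{k-2}.
\]
Summing \eqref{chern} over $k>\sqrt\theta/2$ with $y=\theta^{-1/5}$ now gives the bound on $\Pb(\cE^c)$. If $\theta\le p+p^{7/8}/2$, the regular branch requires $t\ge\sqrt p$ and $\Gamma_t/t\ge1+p^{-1/8}/3$. Summing \eqref{chern} over $k\ge\sqrt p$ proves the last claim.
\end{proof}

For the main sums, put $\hl_k=k/G_{k+1}$ and $\hd_k=1-\hl_k$. Then
\begin{equation}\label{mom}
\E\hd_k=\delta,\qquad \E(\hd_k-\delta)^2=\frac{\lambda^2}{k-1},\qquad M_k(G_{k+1})=\hd_k^2-\frac{\hl_k^2}{k}\qquad(k\ge2).
\end{equation}
Let $a_k=k+\sqrt k$ and
\[
\bar M_k=M_k(G_{k+1})\I\{G_{k+1}>a_k\}=\big\{(\hd_k^+)^2-\hl_k^2/k\big\}^+ .
\]
The next lemma uses the Appell polynomial structure of boundary-crossing probabilities; see Denuit, Lef\`evre and Picard (2003). The case $r=1$ of part (a) is due to Daniels (1945). The critical role of the boundary $\sqrt k$ is familiar from Breiman (1967) and Shepp (1967).

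\begin{lemma}\label{Lsurv}
\begin{enumerate}
\item[(a)] $\Pb(K_2>k\mid G_{k+1})=F_k(G_{k+1})^+$ for $k\ge0$.
\item[(b)] $\E[M_k(G_{k+1})\mid G_{j+1}]=M_j(G_{j+1})$ for $2\le k\le j$.
\item[(c)] For $k\ge k_0$, the probability $\pi_k=\Pb(K_1>k\mid G_{k+1})$ is at most $c\bar M_k$. When $\bar M_k>0$,
\[
\frac1{\pi_k}-1\le\Big(\frac1c+\frac{48}{k_0}\Big)\frac1{\bar M_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $G_{k+1}=s$, the variable $G_k$ has density $ku^{k-1}/s^k$ on $(0,s)$. Suppose that $s^kg_k(s)$ vanishes at $s=a$ and that $g_k+(s/k)g_k'\ge g_{k-1}$ on $(a,\infty)$. Integrating $(s^kg_k)'$ gives
\begin{equation}\label{step}
\E[g_{k-1}(G_k)\I\{G_k>a\}\mid G_{k+1}=s]\le g_k(s),\qquad s>a.
\end{equation}
Equality holds if $g_k+(s/k)g_k'=g_{k-1}$. This identity is satisfied by $g_k(s)=(k)_j/s^j$ for every $j\ge0$. By linearity it holds for $F_k$ and for $M_k=1-2k/s+(k)_2/s^2$.

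Part (a) follows by induction from the Markov property and \eqref{step}, with the nondecreasing thresholds $a=\{(k)_r\}^{1/r}$. Part (b) follows with $a=0$. For (c), put $M_*=M_{k_0-1}(G_{k_0})$ and $A_k=\{G_j>a_j\text{ for }k_0\le j\le k\}$. On $A_k$ we have $M_*>0$. Since $M_k(a_k)=0$, the same induction gives
\begin{equation}\label{first}
\E[M_*\I_{A_k}\mid G_{k+1}]=\bar M_k .
\end{equation}
As $\pi_k=\E[\min(1,cM_*)\I_{A_k}\mid G_{k+1}]$, this proves $\pi_k\le c\bar M_k$.

For the reverse bound we need a second moment. Let $\Psi(m)=\{(m-8/k_0)^+\}^2$ and
\[
H_k(s)=\Psi(M_k(s))+32\,(1/k_0-1/s)\,M_k(s).
\]
Fix $k\ge k_0$ and $s>a_k$. Put $y=s-k$ and $d=M_{k-1}(s)-M_k(s)=(s/k)M_k'(s)=2(y+1)/s^2$. Since $\Psi'$ is 2-Lipschitz and vanishes to the left of $8/k_0$,
\[
H_k+\frac skH_k'-H_{k-1}\ge\frac{32M_k}{ks}-d^2\,\I\{M_{k-1}>8/k_0\}.
\]
If $M_{k-1}>8/k_0$, then $4y^2\ge(y+1)^2>8s^2/k_0\ge8k$. It follows that $y^2-k\ge y^2/2\ge(y+1)^2/8$, and so $d^2\le32M_k/s^2\le32M_k/(ks)$. The right side of the last display is therefore always nonnegative.

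We also have $H_k(a_k)=0$, and $\Psi(M_*)\le H_{k_0-1}(G_{k_0})$ on $A_{k_0}$. Induction with \eqref{step} yields $\E[\Psi(M_*)\I_{A_k}\mid G_{k+1}]\le\bar M_k^2+32\bar M_k/k_0$. Since $m^2\le\Psi(m)+16m/k_0$ for $m\ge0$,
\[
\E[M_*^2\I_{A_k}\mid G_{k+1}]\le\bar M_k^2+48\bar M_k/k_0 .
\]
Finally, $\min(1,m)\ge m/(1+m)$, so \eqref{first} and the Cauchy--Schwarz inequality give
\[
c^2\bar M_k^2\le\pi_k\,\E[cM_*(1+cM_*)\I_{A_k}\mid G_{k+1}]\le\pi_k\big(c\bar M_k+c^2\bar M_k^2+48c^2\bar M_k/k_0\big).
\]
This is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(i) and (ii)}

In the regular branch, $\E[p/N\mid\cF]=\E[p/x\mid\cF]\le\E[h/G\mid\cF]=\lambda$.

In the critical branch, Lemma \ref{Lsurv}(a) shows that whenever $\hd>0$,
\begin{equation}\label{qlow}
q\ge1-\hl^r,\qquad 1-\frac{\hd}{q}\ge\frac{\hl+\cdots+\hl^{r-1}}{1+\hl+\cdots+\hl^{r-1}}\ge\Big(1-\frac1r\Big)\hl .
\end{equation}
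On $\{K>h\}$, the variable $T$ equals the $\cG$-measurable quantity $T_h=2(t+h+1+J)$. Hence $w\ge qT_h/(p+T_h)$, and
\begin{equation}\label{Uup}
U\le\hd/q<1\quad\text{on }\{K>h,\ \hd>w\}.
\end{equation}
Thus $N$ is well defined and $N\ge p+T$. By the definitions of $q$ and $w$,
\begin{equation}\label{EU}
\E[U\mid\cG]=\max(w,\hd).
\end{equation}
Therefore $\E[p/N\mid\cF]\le1-\E[\hd\mid\cF]=\lambda$. In view of \eqref{risk}, part (i) is proved.

In the critical branch we have $t\le C\sqrt p$ and $T\le Crp$. By \eqref{qlow} and \eqref{Uup}, $N\le1+\max(p+T,2p/\hl)$. In the regular branch, $N\le x+1$. In both branches it follows that
\begin{equation}\label{crude}
\E[N\mid\cF]\le C(rp+\theta+\tn).
\end{equation}
Lemma \ref{Lpilot} and H\"older's inequality then give
\begin{equation}\label{bad}
\E[N+\theta;\cE^c]=o(1)\quad\text{as }\theta\to\infty\text{ with }\theta\ge p .
\end{equation}

Now let $\theta\to\infty$ with $D=\theta-p\ge p^{7/8}/2$. This implies $D\ge\theta^{7/8}/4$. Suppose that $\cE$ occurs and that the regular branch is chosen. Then, uniformly,
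\[
2h=(1+o(1))D,\qquad u:=p+2(t+h+1)=\theta-(1+o(1))\theta^{5/6}.
\]
Given $\cF$, the variable $y=pG/h$ is distributed as $\theta\Gamma_{h+1}/h$. By \eqref{chern}, $\Pb(y<u\mid\cF)\le2\exp(-h\theta^{-1/3}/16)$, which is smaller than any power of $1/\theta$.

With $j=\lfloor x\rfloor$, both possible values of $N$ satisfy $N+j(j+1)/N=2j+1$. The rounding thus adds $(x-j)(j+1-x)/x\in[0,1/(4x)]$ to the mean. Consequently,
\begin{equation}\label{reg}
\E[N\mid\cF]=\theta+\theta/h+o(1)=\theta+(2+o(1))\theta/D .
\end{equation}
Also $\theta\E[1/N\mid\cF]\ge1-\E[(\theta/y)\I\{y<u\}\mid\cF]=1-O(\theta^{-2})$, by the Cauchy--Schwarz inequality.

If $D\ge2p^{7/8}$ and $\theta$ is large, then on $\cE$ we have $\tn-p\ge D/2\ge p^{7/8}$, so the regular branch is chosen. Part (ii) follows from these estimates, part (i), \eqref{bad} and $\Pb(\cE^c)=O(\theta^{-2})$.

\subsection{Proof of Theorem \ref{T1}(iii)}

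In the next three lemmas, all probabilities are conditional on a pilot stage that selects the critical branch. Recall that $k_0\le h\le rB^2$.

\begin{lemma}\label{Ltail}
For $k_0\le k\le h$,
\begin{equation}\label{tailc}
\Pb(K>k\mid\cG)\le2c/k+c\hd^2+r|\hd|+2r^2/\sqrt k .
\end{equation}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $p$, all $k\ge k_0$ and all $\delta<1$,
\begin{equation}\label{tailu}
\Pb(K>k)\le c\{\phi(1)+\epsilon\}/k+C_\epsilon c(\delta^+)^2+r\delta^++2r^2/\sqrt k .
\end{equation}
\end{lemma}

\begin{proof}
Using $(k)_r\ge(k-r)^r$ and $1-y^r\le r(1-y)$, we get $F_k(G_{k+1})^+\le r\hd_k^++r^2/k$. Lemma \ref{Lsurv} then gives
\begin{equation}\label{tail0}
\Pb(K>k\mid G_{k+1})\le c\bar M_k+r\hd_k^++r^2/k .
\end{equation}
The minimum of $M_k$ is $-1/(k-1)$. Together with \eqref{mom}, this gives $\bar M_k\le(\hd_k^+)^2\le M_k(G_{k+1})+2/k$. By Lemma \ref{Lsurv}(b), $\E[(\hd_k^+)^2\mid\cG]\le\hd^2+2/k$, and \eqref{tailc} follows.

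The right side of \eqref{tail0} is nondecreasing in $G_{k+1}$, so it suffices to prove \eqref{tailu} for $\delta\ge0$. If $k\to\infty$ and $k\delta^2\to0$, then $\sqrt k\,\hd_k$ converges in law to $N(0,1)$, and its second moment tends to $1$. By uniform integrability,
\[
k\,\E\bar M_k\to\int_1^\infty(z^2-1)\phi(z)\,dz=\phi(1).
\]
Hence there is $\epsilon'>0$ such that $\E\bar M_k\le\{\phi(1)+\epsilon\}/k$ whenever $k\ge1/\epsilon'$ and $k\delta^2\le\epsilon'$. If $k\delta^2>\epsilon'$, then $\E\bar M_k\le\delta^2+2/k\le(1+2/\epsilon')\delta^2$. Since $\E\hd_k^+\le\delta+\sqrt{2/k}$, \eqref{tailu} follows.
\end{proof}

\begin{lemma}\label{Lhor}
Let $\delta\le1/2$ and $m_h=\min\{h^{-1/2},(h\delta^+)^{-1}\}$. Then
\[
\E h^{-1}\le C\max(B^{-2},\delta^+/B),\qquad \E m_h\le C/B,\qquad \E(h\delta^+)^2\le Cr^2B^2 .
\]
If $\delta>0$, then also $\delta^2\,\E(h-3rB/\delta)^+\le Cr$.
\end{lemma}

\begin{proof}
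Let $j_*=\min(B^2,B/\delta^+)$, and note that $1/\lambda-1\le2\delta^+$. For $j\le j_*/4$, the event $J\le j$ implies $\max_{i\le j}(G_i'-i/\lambda)\ge B/2$. Doob's inequality with fourth moments bounds its probability by $Cj^2/B^4$. Thus $\Pb(J\le y)\le C(y/j_*)^2$ for all $y>0$, and
\[
\E J^{-1}=\int_0^\infty\Pb(J\le y)y^{-2}\,dy\le C/j_* .
\]
This proves the first bound. The second follows by using $m_h\le h^{-1/2}$ if $\delta\le1/B$, and $m_h\le(h\delta)^{-1}$ otherwise.

If $\delta>0$ and $j\ge2B/\delta$, then
\[
\Pb(J>j)\le\Pb(G_j'<j+B)\le\Pb\{\Gamma_j\le j(1-\delta/2)\}\le2e^{-j\delta^2/16}.
\]
The first two moments of $(J-3B/\delta)^+$ are therefore at most $C\delta^{-2}$ and $C\delta^{-4}$. This gives the last bound, and the third when $\delta>1/B$. For $\delta\le1/B$, the third bound follows from $J\le B^2$.
\end{proof}

\begin{lemma}\label{Lcrit}
As $p\to\infty$, we have $\E N\le\max(\theta,p)+(1+o(1))R$, uniformly over $\theta\le p+2p^{7/8}$ and over pilot outcomes that select the critical branch.
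\end{lemma}

\begin{proof}
Here $\delta\le2p^{-1/8}$. From \eqref{const},
\[
r\to\infty,\qquad r^4\sqrt p=o(R),\qquad c=o(\sqrt p),\qquad 2c\,\phi(1)\log B\sim R .
\]

\emph{Step 1: a decomposition.} We have $N-p\le1+pU+pU^2/(1-U)$. On the event in \eqref{Uup}, the last term is at most $p\hd^2/\{q(q-\hd)\}$. Off that event, it equals $T^2/(p+T)$. For $\hd>0$,
\[
\hd+\frac{\hd^2}{q-\hd}=\frac1{\hl}-1+\Lambda,\qquad\text{where }\Lambda=\frac{\hd^2(1-q)}{\hl(q-\hd)} .
\]
Set $\Lambda=0$ when $\hd\le0$. Using \eqref{EU}, we obtain
\begin{equation}\label{dec}
\E N\le p+1+p\,\E(1/\hl-1)^++\E T^2/p+p\,\E(w-\hd^+)^++p\,\E\Lambda .
\end{equation}

\emph{Step 2: the first two expectations.} Let $Z=1/\hl-1$ and $d=1/\lambda-1$, and suppose that $\delta\ge0$. Then $d\ge\delta$, $\E[Z\mid h]=d+1/(\lambda h)$ and $\E[(Z-d)^2\mid h]\le C/h$. The negative part of $Z$ is at most $|Z-d|$, and also at most $(Z-d)^2/(4d)$ if $d>0$. Hence $\E Z^+\le d+C/B+C\,\E m_h$. For $\delta<0$ and given $h$, the variable $Z$ is stochastically smaller than it is at $\delta=0$, so $\E Z^+\le C\,\E m_h$. In both cases Lemma \ref{Lhor} gives
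\begin{equation}\label{main}
p+p\,\E(1/\hl-1)^+\le\max(\theta,p)+C\sqrt p .
\end{equation}
Next,
\begin{equation}\label{Tsum}
T\le2t+2(1+1/r)\kappa,\qquad \kappa\le k_0+\sum_{k=k_0}^h\I\{K>k\},
\end{equation}
and $\kappa^2\le k_0^2+\sum_{k=k_0}^h(2k+1)\I\{K>k\}$. Since $h$ and $K$ are independent, \eqref{tailu} with $\epsilon=1$ and Lemma \ref{Lhor} give
\[
\E T^2\le Cr^2p+C\,\E\big[ch+c(h\delta^+)^2+rh^2\delta^++r^2h^{3/2}\big]\le Cr^4p^{3/2}.
\]
Thus $\E T^2/p=o(R)$. It remains to show that the last two terms of \eqref{dec} have sum at most $(1+o(1))R$.

\emph{Step 3: two bounds on $\Lambda$.} Let $\hd>0$. The first inequality in \eqref{qlow} and the inequality $1-\hl^{r-1}\ge(r-1)\hd\hl^{r-2}$ give
\begin{equation}\label{Lam1}
\Lambda\le\frac{\hd^2\hl^{r-2}}{1-\hl^{r-1}}\le\frac{\hd}{r-1}.
\end{equation}
If $\hd\ge\sqrt{r/h}$, then $\bar M_h\ge(1-1/r)\hd^2$. The second inequality in \eqref{qlow}, the bound $q\ge\pi_h$ and Lemma \ref{Lsurv}(c) then yield
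\[
\Lambda\le\frac{\hd^2(1/q-1)}{(1-1/r)\hl^2}\le\frac{1/c+48/k_0}{(1-1/r)^2\hl^2}.
\]
Using \eqref{Lam1} when $\hd<\sqrt{r/h}$, we conclude that in all cases
\begin{equation}\label{Lam2}
p\Lambda\le(1+o(1))R\,\hl^{-2}+2p\,h^{-1/2}\,\I\{\hd<\sqrt{r/h}\}.
\end{equation}

\emph{Step 4: the case $p\delta\le\sqrt r\,R$.} Since $\hd^+\le(1/\hl-1)^+$, \eqref{main} and \eqref{Lam1} give
\[
p\,\E\Lambda\le C(\sqrt r\,R+\sqrt p)/(r-1)=o(R).
\]
In this case $c\delta^+\le\sqrt r$. By \eqref{Tsum}, \eqref{tailu} and Lemma \ref{Lhor}, for each $\epsilon>0$,
\[
p\,\E w\le\E T\le2(1+1/r)\,c\{\phi(1)+\epsilon\}(1+\log B)+C(1+C_\epsilon)r^3\sqrt p .
\]
As $\epsilon$ is arbitrary, $p\,\E(w-\hd^+)^+\le(1+o(1))R$.

\emph{Step 5: the case $p\delta>\sqrt r\,R$.} Now $B\delta\to\infty$ and $\lambda\to1$, and so $\E\hl^{-2}=1+o(1)$. By \eqref{mom} and Chebyshev's inequality,
\begin{equation}\label{cheb}
\Pb(\hd<\delta/2\mid h)\le8/(h\delta^2).
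\end{equation}
Considering separately $h\delta^2\ge4r$ and $h\delta^2<4r$, we get $\Pb(\hd<\sqrt{r/h}\mid h)\le\min\{1,4r/(h\delta^2)\}$. This minimum is at most its own square root. The last term of \eqref{Lam2} thus has mean at most $Cp\sqrt r\,\E m_h=o(R)$, and $p\,\E\Lambda\le(1+o(1))R$.

By \eqref{Tsum} and \eqref{tailc}, there is an absolute constant $C_1$ such that
\[
pw\le\E[T\mid\cG]\le C_1(R+ch\delta^2)+\Xi,\qquad \Xi=C_1\big\{r^3\sqrt p+ch(\hd-\delta)^2+rh|\hd|\big\}.
\]
Here $\E\Xi\le Cr^3\sqrt p$, by \eqref{mom} and Lemma \ref{Lhor}. For large $p$ we have $C_1R\le p\delta/4$. Since $p=cR$, it follows that
\[
p(w-\hd^+)^+\le\Xi+C_1(R+ch\delta^2)\I\{\hd<\delta/2\}+C_1c\delta^2\Big(h-\frac{R}{4C_1\delta}\Big)^+ .
\]
By \eqref{cheb} and Lemma \ref{Lhor}, the second term has mean at most $CR/(B\delta)+Cc=o(R)$. Since $R/(4C_1)\ge3rB$ for large $p$, the third has mean at most $Ccr=o(R)$. Hence $p\,\E(w-\hd^+)^+=o(R)$, which completes the proof.
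\end{proof}

We return to unconditional expectations. If $\theta\ge p+2p^{7/8}$, part (ii) bounds the oversampling by $O(p^{1/8})$. For smaller $\theta$, the critical branch contributes at most $(1+o(1))R$, by Lemma \ref{Lcrit}. The regular branch contributes at most $O(p^{1/8})$ when $\theta\ge p+p^{7/8}/2$, by \eqref{bad} and \eqref{reg}. It contributes at most $o(1)$ when $\theta<p+p^{7/8}/2$, by \eqref{crude}, Lemma \ref{Lpilot} and the Cauchy--Schwarz inequality. This proves part (iii).

\subsection{Proof of Theorem \ref{T2}(i)}

We first reduce an arbitrary procedure to one that uses only the residuals. The diffuse-prior argument is in the tradition of Stein and Wald (1947).

\begin{lemma}\label{Lred}
Let $(N,\tilde{\bb})$ be valid, let $\Theta\subset(0,\infty)$ be compact, and let $\epsilon>0$. There is a bounded stopping time $\tN\ge p+1$, based only on the residuals and independent randomization, such that for all $\theta\in\Theta$,
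\[
\theta\,\E_\theta[1/\tN]\le1+\epsilon,\qquad \E_\theta\tN\le\sup_{\bb}\E_{\bb,\theta}N+\epsilon .
\]
\end{lemma}

\begin{proof}
For each fixed $\sigma$, give $\bb$ the prior $N_p(\bm0,v\mathbb{I})$, and write $\bar\E$ for the joint expectation. On $\{N=n\}$, the posterior covariance is $\sigma^2(\X_n'\X_n+\sigma^2v^{-1}\mathbb{I})^{-1}$. Let $\mu>0$ be the least eigenvalue of $\X_{p+1}'\X_{p+1}$. The posterior expected loss of any estimator is then at least $n^{-1}p\sigma^2/\{1+\sigma^2/(v\mu)\}$. By validity, for any integer $n_1\ge p+1$,
\[
\theta\,\bar\E[1/\min(N,n_1)]\le1+\sigma^2/(v\mu)+\theta/n_1 .
\]
Fix $n_1$ so that $\theta/n_1\le\epsilon/2$ on $\Theta$.

By Property 3, $\min(N,n_1)$ is a stopping rule based on $\hat{\bb}_{p+1}$, the residuals and the randomization. Let $\tN$ be the same rule with $\hat{\bb}_{p+1}$ replaced by an independent $N_p(\bm0,v\mathbb{I})$ vector. Under the joint law, $\bb$ is independent of the pair formed by $\bm\zeta=\hat{\bb}_{p+1}-\bb$ and the residual sequence. The replacement therefore changes the law of the rule's input by at most $\E\|\bm\zeta\|/\sqrt v$ in total variation. This tends to zero uniformly on $\Theta$ as $v\to\infty$. Both rules are bounded by $n_1$, so a sufficiently large $v$ gives the result.
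\end{proof}

Let $\Theta=[n_0,n_0+\sqrt{n_0}]$ and $D=n_0-p$, so that $D\ge n_0^{7/8}/4$. Let $\Delta$ be the supremum in Theorem \ref{T2}(i). We may assume that $\Delta\le2n_0/D=O(n_0^{1/8})$. Apply Lemma \ref{Lred} with tolerance $n_0^{-2}$. Uniformly on $\Theta$,
\begin{equation}\label{chi}
0\le\E\frac{(\tN-\theta)^2}{\tN}=\E\tN-2\theta+\theta^2\,\E\frac1{\tN}\le\E\tN-\theta+o(1)\le\Delta+o(1).
\end{equation}

Fix $\epsilon\in(0,1)$, and let $N'$ be the point of $[(1-\epsilon)n_0,(1+\epsilon)n_0]$ nearest to $\tN$. For large $n_0$, the event $N'\ne\tN$ implies $|\tN-\theta|\ge\epsilon\theta/2$. Hence $|N'-\tN|\le(1+2/\epsilon)(\tN-\theta)^2/\tN$. By \eqref{chi}, the smooth function $g(\theta)=\E_\theta N'$ equals $\theta+O(n_0^{1/8})$ on $\Theta$. The mean value theorem gives $\theta\in\Theta$ with $g'(\theta)=1+o(1)$.

At this point we use the sequential information inequality of Wolfowitz (1947). The score is $S=(2\theta)^{-1}\sum_{i\le\tN-p}(e_i^2/\sigma^2-1)$. Since $\tN$ is bounded, Wald's identities give $\E S=0$ and
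\[
\E S^2=\frac{\E\tN-p}{2\theta^2}=(1+o(1))\frac{D}{2n_0^2},
\]
and we have $g'(\theta)=\E[(N'-\theta)S]$. The function $y\mapsto(y-\theta)^2/y$ is monotone on each side of $\theta$, so \eqref{chi} gives $\E(N'-\theta)^2\le(1+\epsilon)n_0\{\Delta+o(1)\}$. By the Cauchy--Schwarz inequality,
\[
1-o(1)\le(1+\epsilon)\{\Delta+o(1)\}\frac{D}{2n_0}.
\]
Since $\epsilon$ is arbitrary, part (i) follows.

\subsection{Proof of Theorem \ref{T2}(ii)}

The proof compares the probabilities of continuing under many alternatives with the expected sample size at $\delta=0$. For this we construct a test function. Let $\cD g=g-zg'/2+g''/2$. If $W(s,y)=s\,g(y/\sqrt s)$, then $W_s+W_{yy}/2=(\cD g)(y/\sqrt s)$.

\begin{lemma}\label{Lode}
For every $\epsilon\in(0,\phi(1))$, there are $a\ge1$ and a smooth function $\omega\ge0$ on $\mathbb{R}$ such that
\[
\cD\omega(z)\le1+\epsilon-\frac{\phi(1)-\epsilon}{a^2}\,e^{az-a^2/2}.
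\]
Moreover, $\omega$ and its first three derivatives grow at most exponentially in $|z|$.
\end{lemma}

\begin{proof}
Let $\chi(z)=z^2-1$. Then $\cD\chi=0$, and every smooth $g$ satisfies
\begin{equation}\label{wr}
\{\phi\,(\chi g'-\chi'g)\}'=2\phi\chi\,\cD g .
\end{equation}
Choose a smooth $f$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ for large $z$, such that $\gamma=\int f\chi\phi\ge\phi(1)-\epsilon$. Let $v$ solve $\cD v=f$ with $v(1)=v'(1)=0$. Then $v=0$ on $(-\infty,1]$. By \eqref{wr}, $v/\chi$ is nondecreasing on $(1,\infty)$, and it tends to $0$ at $1$. Hence $v\ge0$.

For $a\ge1$, put
\[
\omega_a(z)=v(z)-2\gamma\int_a^\infty u^{-3}e^{uz-u^2/2}\,du .
\]
Since $u^{-3}\cD e^{uz-u^2/2}=-\frac12\partial_u(u^{-2}e^{uz-u^2/2})$, we have
\[
\cD\omega_a=f-\gamma a^{-2}e^{az-a^2/2}.
\]
As $\int\chi(z)\phi(z-a)\,dz=a^2$, it follows that $\int\phi\chi\,\cD\omega_a=0$. The function $\omega_a$ and its derivatives are bounded on $(-\infty,1]$. Integrating \eqref{wr} from $-\infty$ therefore gives, as $z\to\infty$,
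\[
\phi\chi^2\,(\omega_a/\chi)'=-2\int_z^\infty\phi\chi\,\cD\omega_a\sim2\gamma a^{-2}z\,\phi(z-a).
\]
Thus $(\omega_a/\chi)'\sim2\gamma a^{-2}z^{-3}e^{az-a^2/2}$. Consequently $\omega_a$ is positive for large $z$, and $\omega_a$ and $\omega_a'$ grow at most exponentially. The differential equation extends the growth bound to higher derivatives.

Choose $z_0$ such that $\omega_1>0$ on $[z_0,\infty)$. On that half-line, $\omega_a\ge\omega_1>0$ for all $a\ge1$. On $(-\infty,z_0]$, we have $\omega_a\to v\ge0$ uniformly as $a\to\infty$. For large $a$, the function $\omega=\omega_a+\epsilon$ has the required properties.
\end{proof}

Suppose that part (ii) fails. Then there are $\alpha\in(0,1)$ and valid procedures, along a sequence $p\to\infty$, whose oversampling on $\Theta=[p,2p]$ is at most $\Delta=\alpha R$. Apply Lemma \ref{Lred} with tolerance $1/p$. For the rest of the proof, we use the notation
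\[
\tau=\tN-p,\quad \kappa=\lceil\tau/2\rceil,\quad U=\frac{\tau}{p+\tau},\quad G_k=V_1+\cdots+V_k,\quad Z_k=\frac{G_k-k}{\sqrt k},
\]
and we index probabilities by $\delta\in[0,1/2]$. The event $\{\kappa>k\}$ is determined by $e_1,\ldots,e_{2k}$ and the randomization. Lemma \ref{Lred} gives $\E_\delta U\ge\delta-1/p$ and $\E_\delta\tau\le p\delta/(1-\delta)+\Delta+1$. Since $\tau\ge p(U+U^2)$,
\begin{equation}\label{U2}
\E_\delta U^2\le2\delta^2+(\Delta+2)/p,\qquad \E_0\kappa\le\Delta/2+1 .
\end{equation}

Fix a small $\epsilon>0$, and take $a$ and $\omega$ from Lemma \ref{Lode}. Constants may now depend on $\epsilon$. Let $\mathcal{K}$ be the set of integers in $[p^{1/2},p^{1-\epsilon}]$, and put $\delta_k=a/\sqrt k$. All estimates below are uniform over $k\in\mathcal{K}$. The likelihood ratio of $e_1,\ldots,e_{2k}$ for $\delta_k$ against $0$ is
\begin{equation}\label{lr}
\ell_k=(1-\delta_k)^ke^{\delta_kG_k}\le e^{aZ_k-a^2/2}.
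\end{equation}
For every fixed $y$, $\E_0e^{y|Z_k|}$ stays bounded as $k\to\infty$.

\emph{Step 1: the rule must often continue under $\delta_k$.} By \eqref{lr}, for each fixed $j$,
\[
\Pb_{\delta_k}(\ell_k>p^{\epsilon/4})\le p^{-j\epsilon/4}\,\E_0\ell_k^{j+1}=O(p^{-j\epsilon/4}).
\]
Take $j\ge4/\epsilon$ and change measure on the complementary event. This gives
\[
\E_{\delta_k}[U;\kappa\le k]\le p^{\epsilon/4}\,\E_0\tau/p+O(1/p)=o(\delta_k),
\]
because $\delta_k\ge p^{-1/2+\epsilon/2}$. Hence $\E_{\delta_k}[U;\kappa>k]\ge(1-o(1))\delta_k$. Also $\delta_k^2\le a^2/\sqrt p=o(\Delta/p)$. By \eqref{U2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cont}
\Pb_{\delta_k}(\kappa>k)\ge(1-o(1))\frac{a^2p}{k\Delta}.
\end{equation}

\emph{Step 2: continuing is costly under $\delta=0$.} Let $W(s,y)=s\,\omega(y/\sqrt s)$ and $W_k=W(k,G_k-k)\ge0$. For $s\ge1$, the derivatives $W_{yyy}$, $W_{sy}$ and $W_{ss}$ are bounded in absolute value by $Cs^{-1/2}e^{C|y|/\sqrt s}$. Under $\Pb_0$, the increment $V_{k+1}-1$ has mean $0$, variance $1$ and a finite moment generating function near $0$. Taylor's formula therefore gives, for large $k$,
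\[
\E_0[W_{k+1}-W_k\mid e_1,\ldots,e_{2k}]\le\cD\omega(Z_k)+Ck^{-1/2}e^{C|Z_k|}.
\]
Multiply by $\I\{\kappa>k\}$ and take expectations. Using $W_{k+1}\ge0$, Lemma \ref{Lode} and \eqref{lr}, we obtain
\[
\begin{split}
&\E_0[W_{k+1};\kappa>k+1]-\E_0[W_k;\kappa>k]\\
&\qquad\le(1+\epsilon)\Pb_0(\kappa>k)-\frac{\phi(1)-\epsilon}{a^2}\,\Pb_{\delta_k}(\kappa>k)+\frac C{\sqrt k}.
\end{split}
\]
At the first point of $\mathcal{K}$, we have $\E_0W_k=O(\sqrt p)$. Summing over $\mathcal{K}$ thus yields
\begin{equation}\label{sum}
\frac{\phi(1)-\epsilon}{a^2}\sum_{k\in\mathcal{K}}\Pb_{\delta_k}(\kappa>k)\le(1+\epsilon)\E_0\kappa+O(\sqrt p).
\end{equation}

Finally, $\sum_{k\in\mathcal{K}}1/k\sim(1/2-\epsilon)\log p$ and $\sqrt p=o(\Delta)$. Inserting \eqref{U2} and \eqref{cont} into \eqref{sum} gives
\[
\{\phi(1)-\epsilon\}(1-2\epsilon)\,p\log p\le(1+\epsilon+o(1))\Delta^2 .
\]
Since $\Delta^2\sim\alpha^2\phi(1)\,p\log p$ with $\alpha<1$, this is impossible when $\epsilon$ is small. The proof of Theorem \ref{T2} is complete.

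\section{Concluding Remarks}\label{S5}

A prescribed risk can be guaranteed exactly in a normal linear model with no prior information about the variance. When $n^*$ is large compared with $p$, the guarantee costs two observations asymptotically. When $p/n^*\to\lambda<1$, it costs $2/(1-\lambda)$. Over all variances, its minimax cost is asymptotic to $(2\pi e)^{-1/4}\sqrt{p\log p}$. A single procedure attains all three values.

The risk bound holds in finite samples, whereas the efficiency statements are asymptotic. The tuning constants were chosen to keep the proofs short, and our bound on the $o(1)$ term in Theorem \ref{T1}(iii) decreases slowly. Implementing the critical branch requires numerical evaluation of $q$ and $w$, and we have not studied its performance by simulation. The next term in the minimax cost and the case of non-normal errors are left open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
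\item Aoshima, M. and Yata, K. (2010). Asymptotic second-order consistency for two-stage estimation methodologies and its applications. \emph{Annals of the Institute of Statistical Mathematics}, 62, 571--600.
\item Birnbaum, A. and Healy, W. C. (1960). Estimates with prescribed variance based on two-stage sampling. \emph{Annals of Mathematical Statistics}, 31, 662--676.
\item Breiman, L. (1967). First exit times from a square root boundary. \emph{Proceedings of the Fifth Berkeley Symposium}, 2(2), 9--16.
\item Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society, Series B}, 37, 149--192.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Annals of Mathematical Statistics}, 36, 457--462.
\item Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads, I. \emph{Proceedings of the Royal Society of London, Series A}, 183, 405--435.
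\item Denuit, M., Lef\`evre, C. and Picard, P. (2003). Polynomial structures in order statistics distributions. \emph{Journal of Statistical Planning and Inference}, 113, 151--178.
\item Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Annals of Statistics}, 9, 1229--1238.
\item Hall, P. (1983). Sequential estimation saving sampling operations. \emph{Journal of the Royal Statistical Society, Series B}, 45, 219--223.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 663--685.
\item Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.
\item Hu, J., Zhuang, Y. and Zhao, S. (2023). A sequential learning procedure with applications to online sales examination. arXiv:2311.02273.
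\item Mukhopadhyay, N. (1974). Sequential estimation of regression parameters in Gauss--Markoff set up. \emph{Journal of the Indian Statistical Association}, 12, 39--43.
\item Mukhopadhyay, N. and Duggan, W. T. (1997). Can a two-stage procedure enjoy second-order properties? \emph{Sankhy\=a, Series A}, 59, 435--448.
\item Robbins, H. (1959). Sequential estimation of the mean of a normal population. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 235--245.
\item Shepp, L. A. (1967). A first passage problem for the Wiener process. \emph{Annals of Mathematical Statistics}, 38, 1912--1914.
\item Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Annals of Mathematical Statistics}, 39, 1946--1952.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics}, 16, 243--258.
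\item Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Annals of Mathematical Statistics}, 18, 427--433.
\item Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics}, 18, 215--230.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Annals of Statistics}, 5, 984--995.
\item Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. \emph{Advances in Applied Mathematics}, 7, 70--79.
\end{list}

\end{document}
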